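\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{The Covariance Readout as a Chain Rule:\\ A Short Proof of the Long-Context Limit of Self-Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A softmax attention head on a long stationary, ergodic, elliptical context returns a positive multiple of $\Theta_V\Sigma\Theta_K^\top q$, where $q$ is the query and $\Sigma$ is the scale matrix of the tokens. This is the joint-covariance limit of Xu and Fang (2026). We prove it in a few lines: the moment generating function of a token is a power series in one quadratic form, with nonnegative coefficients, and the chain rule gives the direction, sign and size of the limit together. The original argument treats a fixed query, but its conclusion is written for the query of the newest token. For that query we prove convergence in probability, and almost sure convergence along queries in compact sets; a Gaussian example shows that the unrestricted almost sure claim is false. We also replace the five-step proof of the accompanying $\tr(\Sigma)/n$ error bound by one deterministic inequality and a variance estimate.
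\end{abstract}

\section{Introduction}
\label{sec:intro}

An attention head \citep{vaswani} averages its context with weights that are exponential in the query. Over a long context this average stabilizes, and the output comes to depend on the distribution of the tokens alone. \citet{xufang} identify the limit for elliptical tokens and call it a covariance readout. This result, their Theorem~3.4, underlies their accounts of in-context regression and of repetitive generation.

Their proof passes through three theorems. The first is an ergodic law. The second treats spherical tokens: it shows that the tilted mean is equivariant under the orthogonal group, finds its direction from the stabilizer of the query, and settles its sign by a separate calculation. The third transfers this to elliptical tokens. Their convergence rate, Theorem~3.6, takes a further lemma and a five-step argument. How much of this is needed?

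For the limit, one differentiation suffices. The moment generating function of an elliptical token is $g(u^\top\Sigma u)$, where $g$ has nonnegative Taylor coefficients. By Birkhoff's theorem, the softmax average converges to the logarithmic gradient of this function, which is $2(g'/g)\,\Sigma u$. For the rate, it suffices to bound the squared error, on every sample path, by the squares of three ordinary centered averages.

The paper makes three contributions.
\begin{enumerate}
\item We prove the joint-covariance limit directly under its original hypotheses, with a formula for the scalar factor (Theorem~\ref{thm:main}).
\item We treat queries that change with the position, which the original proof does not cover (Theorem~\ref{thm:moving}). We show that almost sure convergence can then fail, both in norm and in direction (Proposition~\ref{prop:false}).
\item We prove the finite-sample bound using only variances of partial sums (Theorem~\ref{thm:rate}). The constant depends only on the sub-Gaussian parameter, and ellipticity is not needed.
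\end{enumerate}
No result of \citet{xufang} is used in the proofs.

\section{Related work}
\label{sec:related}

\paragraph{Long-context limits of attention.}
For centered Gaussian tokens, population attention is linear in the query \citep{castin}. \citet{boursier} use this to study in-context regression. \citet[Lemma~D.14]{bohbot} obtain it by differentiating the quadratic log-moment generating function. \citet{xufang} also record that the tilted mean is a logarithmic gradient and evaluate it for Gaussian tokens, but they take the equivariance route for elliptical ones. Our proof carries the Gaussian calculation over to the whole elliptical class. For independent sub-Gaussian tokens, \citet{bohbot} stress that self-attention calls for uniformity in the query, and they prove uniform rates by chaining. We need uniformity without a rate, and the standard equicontinuity argument supplies it. \citet{yang} shows that the softmax average saturates at the edge of a Gaussian sample when the query is large. The same effect drives the first half of our counterexample.

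\paragraph{Elliptical laws.}
It is classical that the transform of a centered elliptical law is a function of one quadratic form \citep{cambanis}. Exponential tilting of these laws has been studied in actuarial mathematics \citep{valdez,landsman}. We claim no novelty for the identity~\eqref{eq:g} below or for the idea of differentiating it. Our point is that it replaces all the geometric steps in the proof of the readout theorem.

\paragraph{Self-normalized averages.}
A softmax average is a self-normalized importance sampling estimator. For independent samples and unbounded integrands, mean squared errors of order $1/n$ are proved by \citet{agapiou} and \citet{deligiannidis}; the latter also use an inverse moment of the weight to study the bias. For mixing samples, \citet{xufang} split according to whether the denominator is small. When it is, they bound the estimator by a sample maximum and offset the resulting loss with a fourth-moment inequality for partial sums. We keep their split but bound the estimator by a sample mean, so there is no loss to offset.

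\section{Theoretical framework}

\subsection{Attention and the moment generating function}
\label{sec:setup}

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean norm and its operator norm. For $z\ne0$, let $\cos(y,z)$ be the cosine of the angle between $y$ and $z$, with $\cos(0,z):=0$. Then
\begin{equation}\label{eq:cos}
1-\cos(y,z)\le 2\norm{y-z}^2/\norm z^2 .
\end{equation}
Indeed, for $y\neq0$ the left side is half the squared distance between $y/\norm y$ and $z/\norm z$, and this distance is at most $2\norm{y-z}/\norm z$.

\paragraph{Attention layer.}
The tokens are $x_1,x_2,\ldots\in\R^d$, and the parameters are $\Theta_Q,\Theta_K\in\R^{d_k\times d}$ and $\Theta_V\in\R^{d_v\times d}$. A query $q\in\R^{d_k}$ determines
\[
u=u(q):=\frac{\Theta_K^\top q}{\sqrt{d_k}},\qquad
\bar X_n(q):=\frac{\sum_{j\le n}x_je^{u^\top x_j}}{\sum_{j\le n}e^{u^\top x_j}},\qquad
m_x(q):=\frac{\E[x_1e^{u^\top x_1}]}{\E\,e^{u^\top x_1}} .
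\]
The causal output is $y_t:=\Theta_V\bar X_t(q_t)$, where $q_t:=\Theta_Qx_t$. We write $y_t(x)$ for this output when the current token is held at $x$, that is, on the prompt $(x_1,\ldots,x_{t-1},x)$.

\paragraph{Probabilistic tools.}
Birkhoff's theorem states that $n^{-1}\sum_{j\le n}\varphi(x_j)\to\E\varphi(x_1)$ almost surely whenever $(x_j)$ is stationary and ergodic and $\varphi(x_1)$ is integrable. Let $M(v):=\E e^{v^\top x_1}$, and let $U$ be the interior of $\{M<\infty\}$. As for any moment generating function, $\nabla M(v)=\E[x_1e^{v^\top x_1}]$ on $U$, and this expectation converges absolutely. (A dominating function is written out in~\eqref{eq:envelope}.) Put $\mathcal Q:=\{q:u(q)\in U\}$, an open set.

\subsection{Ergodic limit of the attention output}

\subsubsection{The joint-covariance limit}

The following is Theorem~3.4 of \citet{xufang}, with the query fixed as it is in their hypotheses. The moment condition says exactly that $q\in\mathcal Q$.

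\begin{theorem}[Joint-covariance limit]\label{thm:main}
Let $(x_j)$ be stationary and ergodic with $x_1\stackrel d=BZ$, where $B\in\R^{d\times d}$ is invertible, the law of $Z$ is $O(d)$-invariant, and $\Prob(Z\ne0)>0$. Put $\Sigma:=BB^\top$. Fix $q$ such that $\E e^{w^\top Z}<\infty$ for all $w$ near $B^\top u(q)$. Then
\[
\bar X_n(q)\xrightarrow{\textup{a.s.}}m_x(q)=\gamma_\Sigma(q)\,\Sigma\Theta_K^\top q,
\]
where $\gamma_\Sigma(q)>0$ is determined by the law of $Z$ and the number $q^\top\Theta_K\Sigma\Theta_K^\top q$. If $q=\Theta_Qx$, then $\Theta_V\bar X_t(q)$ and $y_t(x)$ both converge almost surely to
\[
\gamma_\Sigma(q)\,\Theta_V\Sigma\Theta_K^\top\Theta_Q\,x,
\]
and their cosines with this vector tend to $1$ almost surely if it is nonzero.
\end{theorem}

\begin{proof}
For every $v$ we have $v^\top x_1\stackrel d=\norm{B^\top v}Z_1$, where the first coordinate $Z_1$ of $Z$ is symmetric. Hence
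\begin{equation}\label{eq:g}
M(v)=\E\cosh\bigl(\norm{B^\top v}Z_1\bigr)=g(v^\top\Sigma v),\qquad
g(s):=\sum_{k\ge0}\frac{\E Z_1^{2k}}{(2k)!}\,s^k .
\end{equation}
Since $M$ is finite near $u$ and $\Sigma\succ0$, the series converges at a point beyond $s:=u^\top\Sigma u$. Its coefficients are nonnegative, so $g(s)\ge1$ and $2g'(s)\ge\E Z_1^2=\E\norm Z^2/d>0$. By Birkhoff's theorem and the chain rule,
\[
\bar X_n(q)=\frac{n^{-1}\sum_{j\le n}x_je^{u^\top x_j}}{n^{-1}\sum_{j\le n}e^{u^\top x_j}}
\xrightarrow{\textup{a.s.}}\frac{\nabla M(u)}{M(u)}
=\frac{2g'(s)}{g(s)}\,\Sigma u
=\underbrace{\frac{2g'(s)}{\sqrt{d_k}\,g(s)}}_{\gamma_\Sigma(q)}\,\Sigma\Theta_K^\top q .
\]
Replacing the last token by a fixed $x$ changes the limit of neither average. Multiply by $\Theta_V$, and use~\eqref{eq:cos} for the cosines.
\end{proof}

The direction $\Sigma u$ is the inner derivative, and the scalar is the outer derivative. The scalar is therefore a function of the quadratic form by construction, and its sign can be read from the coefficients. No equivariance, stabilizer or separate spherical theorem is needed, and the case $\Theta_K^\top q=0$ is included. For standard Gaussian $Z$ we get $g(s)=e^{s/2}$ and $\gamma_\Sigma\equiv1/\sqrt{d_k}$.

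\subsubsection{Queries that move with the context}
\label{ssec:moving}

Write $z(q):=\Theta_Vm_x(q)$ for the readout. \citet{xufang} establish the limit for a fixed $q$ and then substitute $q_t$ for $q$. If the current token is held fixed, the resulting statement is Theorem~\ref{thm:main}. If instead $x_t$ is the newest token of the random stream, the statement becomes $y_t-z(q_t)\to0$ and $\cos(y_t,z(q_t))\to1$ almost surely. Both of these assertions are false in general.

\begin{proposition}[Failure along the full stream]\label{prop:false}
Let $d=d_k=d_v=1$, $\Theta_K=\Theta_V=1$ and $\Theta_Q=2$, and let the $x_j$ be independent standard Gaussians. Then, almost surely, $z(q_t)=2x_t\ne0$ for all $t$,
\[
\limsup_{t\to\infty}|y_t-z(q_t)|=\infty,\qquad\text{and}\qquad
\cos(y_t,z(q_t))=-1\ \text{ for infinitely many }t .
\]
\end{proposition}

The failures occur at rare times, when the query is very large or the target is very small (Appendix~\ref{app:false}). The next theorem gives what does hold. Call a time $t$ \emph{$\varepsilon$-bad} if $\norm{y_t-z(q_t)}>\varepsilon$, or if $z(q_t)\ne0$ and $\cos(y_t,z(q_t))<1-\varepsilon$.

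\begin{theorem}[Moving queries]\label{thm:moving}
Let $(x_j)$ be as in Theorem~\ref{thm:main}.
\begin{itemize}
\item[\textup{(a)}] Almost surely, $\bar X_n\to m_x$ uniformly on every compact subset of $\mathcal Q$. Hence $y_t-z(q_t)\to0$ along every sequence of times on which $q_t$ stays in such a set. If $z(q_t)$ also stays bounded away from $0$, then $\cos(y_t,z(q_t))\to1$ along that sequence.
\item[\textup{(b)}] Suppose that $q_1\in\mathcal Q$ almost surely, and let $\varepsilon>0$. Then $\Prob(t\text{ is $\varepsilon$-bad})\to0$, and almost surely the $\varepsilon$-bad times have density zero.
\end{itemize}
\end{theorem}

The proof, in Appendix~\ref{app:moving}, applies Birkhoff's theorem once more, to a Lipschitz constant. The condition in (b) is just the moment hypothesis of Theorem~\ref{thm:main} at the queries that occur. For bounded tokens, (a) gives $y_t-z(q_t)\to0$ almost surely along the full stream.

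\subsection{Finite-sample error under strong mixing}
\label{sec:rate}

We turn to the rate. Let $\alpha(k)$ be the supremum of $|\Prob(A\cap A')-\Prob(A)\Prob(A')|$ over all $i$, all events $A$ determined by $(x_j)_{j\le i}$, and all events $A'$ determined by $(x_j)_{j\ge i+k}$.

\begin{assumption}[Sub-Gaussian mixing tokens]\label{ass:mix}
The sequence $(x_j)$ is strictly stationary and centered, and:
\begin{itemize}
\item[\textup{(a)}] for some $\Sigma\succ0$ and $\sigma\ge1$, we have $\E e^{v^\top x_1}\le e^{\sigma^2v^\top\Sigma v/2}$ for all $v\in\R^d$;
\item[\textup{(b)}] $\tau_\alpha:=1+2\sum_{k\ge1}\sqrt{\alpha(k)}<\infty$.
\end{itemize}
\end{assumption}

Assumption~3.5 of \citet{xufang} implies this one, so the next result contains their Theorem~3.6.

\begin{theorem}[Mean squared error]\label{thm:rate}
Let Assumption~\ref{ass:mix} hold, and fix $q$ with $q^\top\Theta_K\Sigma\Theta_K^\top q\le d_k$. Then, for all $n\ge1$,
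\[
\E\norm{\bar X_n(q)-m_x(q)}^2\le C(\sigma)\,\tau_\alpha\,\frac{\tr(\Sigma)}n ,
\]
where $C(\sigma)$ depends only on $\sigma$.
\end{theorem}

The difficulty is the random denominator, and the following deterministic lemma removes it. We write $\av c:=n^{-1}\sum_{j\le n}c_j$.

\begin{lemma}[Three squares]\label{lem:three}
For $j\le n$, let $f_j\in\R^d$, $\zeta_j>0$ and $h_j:=\frac12(\norm{f_j}^4\zeta_j^2+\zeta_j^{-2})$. For all $a\ge1$ and $b\ge0$,
\[
\frac{\norm{\av{f\zeta}}^2}{\av\zeta^2}\le
4\norm{\av{f\zeta}}^2+4(b+1)(\av\zeta-a)^2+(\av h-b)^2 .
\]
\end{lemma}

\begin{proof}
If $\av\zeta\ge\frac12$, the first term suffices. Otherwise $4(\av\zeta-a)^2\ge1$, and
\[
\frac{\norm{\av{f\zeta}}^2}{\av\zeta^2}
\le\frac{\av{\norm f^2\zeta}}{\av\zeta}
\le\av{\norm f^2\zeta}\av{\zeta^{-1}}
\le\av h
\le b+1+(\av h-b)^2 .
\]
The first two steps are Jensen's inequality. The third is $\av c\av{c'}\le\frac12\av{c^2+c'^2}$, and the last is $r\le1+r^2$.
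\end{proof}

Take $f_j=x_j-m_x(q)$, $\zeta_j=e^{u^\top x_j}$, $a=\E\zeta_1$ and $b=\E h_1$. The left side is then the squared error, and each square on the right is that of a centered average. Taking expectations gives Theorem~\ref{thm:rate}; Appendix~\ref{app:rate} checks the moments. By~\eqref{eq:cos}, the theorem also gives the alignment bound
\[
\E\bigl[1-\cos(\Theta_V\bar X_n(q),z(q))\bigr]\le
\frac{2C(\sigma)\,\tau_\alpha\norm{\Theta_V}^2\tr(\Sigma)}{n\norm{z(q)}^2}
\qquad\text{when }z(q)\ne0 .
\]

\section{Conclusion}

The covariance readout is the logarithmic gradient of a power series in $u^\top\Sigma u$, and Birkhoff's theorem makes it the long-context limit of attention. Its mean squared error is controlled by the variances of three ordinary averages.

\paragraph{Scope and limitations.}
Theorems~\ref{thm:main} and~\ref{thm:rate} concern a deterministic query. For the query of the newest token, the unrestricted almost sure statement is false, and its replacement, Theorem~\ref{thm:moving}, carries no rate. We have not re-examined the applications that \citet{xufang} make to stacked layers and autoregressive generation.

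\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:false}}
\label{app:false}

\begin{proof}
Here $\Sigma=1$ and $\gamma_\Sigma\equiv1$, so $z(q_t)=2x_t$.

\emph{Norm.} Almost surely there are infinitely many record times, at which $x_t=\max_{j\le t}x_j$, and $x_t\to\infty$ along them. At such a time the weighted average $y_t$ is at most $x_t$, so $z(q_t)-y_t\ge x_t$.

\emph{Direction.} For $t\ge2$, put $S_t:=\sum_{j<t}x_j$ and $E_t:=\{|x_t|\le1/t,\ x_tS_t<0\}$. Given $x_1,\ldots,x_{t-1}$, the event $E_t$ has the deterministic probability $\Prob(0<x_1\le1/t)\asymp1/t$. The events $E_t$ are therefore independent, and almost surely infinitely many occur, by the second Borel--Cantelli lemma. On the other hand,
\[
\Prob\bigl(|x_t|\le1/t,\ |S_t|\le t^{1/4}\bigr)=O(t^{-5/4}).
\]
By the first Borel--Cantelli lemma, $|S_t|>t^{1/4}$ at all but finitely many of the times when $E_t$ occurs. On $E_t$, the inequality $|e^r-1|\le|r|e^{|r|}$ gives
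\[
\Bigl|\sum_{j\le t}x_je^{2x_tx_j}-S_t\Bigr|\le1+\frac2t\sum_{j\le t}x_j^2e^{2|x_j|}.
\]
The right side is almost surely bounded in $t$, by the strong law of large numbers. So for all large $t$ at which $E_t$ occurs, $y_t$ has the sign of $S_t$, which is opposite to that of $z(q_t)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:moving}}
\label{app:moving}

\begin{proof}
(a) Let $J\subset U$ be a closed axis-parallel cube with center $c$ and half-side $\rho>0$. Choose $\delta>0$ so that the concentric cube of half-side $\rho+\delta$ lies in $U$, and let $w$ range over its vertices. For $v\in J$,
\[
v^\top x+\delta\norm x_1\le c^\top x+(\rho+\delta)\norm x_1=\max_w w^\top x .
\]
It follows that
\begin{equation}\label{eq:envelope}
H_J(x):=(1+\norm x^2)\sup_{v\in J}e^{v^\top x}\le C_\delta\sum_we^{w^\top x},
\qquad\text{so}\qquad \E H_J(x_1)<\infty .
\end{equation}
The map $F_n(v):=n^{-1}\sum_{j\le n}(1,x_j)e^{v^\top x_j}$ is Lipschitz on $J$ with constant $n^{-1}\sum_{j\le n}H_J(x_j)$. By Birkhoff's theorem there is a single event of probability one on which these constants are bounded in $n$ for each rational cube $J\subset U$, and $F_n(v)\to(M(v),\nabla M(v))$ at each rational $v\in U$.

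An equi-Lipschitz sequence that converges to a continuous function on a dense subset of a cube converges to it uniformly on the cube. Every compact subset of $U$ is covered by finitely many rational cubes in $U$, and $M\ge1$ by~\eqref{eq:g}. Taking ratios gives $\bar X_n\to m_x$ uniformly on compact subsets of $\mathcal Q$. The other claims follow from $y_t-z(q_t)=\Theta_V(\bar X_t-m_x)(q_t)$ and~\eqref{eq:cos}.

(b) Given $\eta>0$, choose a compact set $L\subset\mathcal Q$ and $\kappa>0$ such that
\[
G:=\{q\in L:\ z(q)=0\ \text{ or }\ \norm{z(q)}\ge\kappa\}
\]
satisfies $\Prob(q_1\notin G)\le\eta$. By (a), almost surely only finitely many $\varepsilon$-bad times have $q_t\in G$. Stationarity then gives $\limsup_t\Prob(t\text{ is $\varepsilon$-bad})\le\eta$. Birkhoff's theorem, applied to the indicators of $\{q_t\notin G\}$, bounds the upper density of the $\varepsilon$-bad times by $\eta$ almost surely. Let $\eta\to0$ along a sequence.
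\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}
\label{app:rate}

We use Davydov's inequality \citep[Corollary~A.2]{hallheyde}: if the $\sigma$-fields generated by real variables $Y,Y'\in L^4$ have strong mixing coefficient $\alpha$, then $|\Cov(Y,Y')|\le8\sqrt\alpha\,\norm Y_{L^4}\norm{Y'}_{L^4}$. Summing over pairs of indices gives, for every real function $\varphi$ with $\varphi(x_1)\in L^4$,
\begin{equation}\label{eq:var}
\Var\Bigl(\frac1n\sum_{j\le n}\varphi(x_j)\Bigr)\le\frac{8\tau_\alpha}n\,\norm{\varphi(x_1)}_{L^4}^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The substitution $(x_j,u,\Sigma)\mapsto(x_j/\lambda,\lambda u,\Sigma/\lambda^2)$ preserves the hypotheses and divides both sides of the claim by $\lambda^2$. We may therefore assume $\tr(\Sigma)=1$.

Put $m:=m_x(q)$, $f_j:=x_j-m$ and $\zeta_j:=e^{u^\top x_j}$. Then $\E[f_1\zeta_1]=0$, and $a:=\E\zeta_1\ge1$ by Jensen's inequality. Apply Lemma~\ref{lem:three} with $b:=\E h_1$, take expectations, and use~\eqref{eq:var}. With superscripts denoting coordinates, this gives
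\[
\E\norm{\bar X_n(q)-m}^2\le\frac{8\tau_\alpha}n
\Bigl[4\sum_{i\le d}\norm{f_1^{(i)}\zeta_1}_{L^4}^2+4(b+1)\norm{\zeta_1}_{L^4}^2+\norm{h_1}_{L^4}^2\Bigr].
\]

It remains to bound the bracket. Let $C$ denote constants depending only on $\sigma$. Since $u^\top\Sigma u\le1$, Assumption~\ref{ass:mix}(a) gives $\E\zeta_1^r\le e^{\sigma^2r^2/2}$ for every real $r$. It also gives $\E\cosh(x_1^{(i)}/\sqrt{\Sigma_{ii}})\le e^{\sigma^2/2}$, and hence $\norm{x_1^{(i)}}_{L^{32}}\le C\sqrt{\Sigma_{ii}}$. As $a\ge1$, we have $|m^{(i)}|\le\E|x_1^{(i)}\zeta_1|\le C\sqrt{\Sigma_{ii}}$. By Minkowski's inequality,
\[
\bigl\lVert\,\norm{f_1}^2\bigr\rVert_{L^{16}}\le\sum_i\norm{f_1^{(i)}}_{L^{32}}^2\le C\tr(\Sigma)=C .
\]
The Cauchy--Schwarz inequality now yields
\begin{gather*}
\sum_i\norm{f_1^{(i)}\zeta_1}_{L^4}^2\le\norm{\zeta_1}_{L^8}^2\sum_i\norm{f_1^{(i)}}_{L^8}^2\le C,\\
b\le\norm{h_1}_{L^4}\le\bigl\lVert\,\norm{f_1}^2\bigr\rVert_{L^{16}}^2\norm{\zeta_1}_{L^{16}}^2+\norm{\zeta_1^{-1}}_{L^8}^2\le C .
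\end{gather*}
So the bracket is at most $C$.
\end{proof}

\end{document}
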